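# Coded Computing Beyond the Adversarial Barrier: Removing the Side Information and Reducing the Folding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round coded computation of a polynomial by $N$ workers, some of which are Byzantine. Folded Lagrange coded computing (FLCC) makes a Byzantine worker as cheap as a straggler, up to a gap of $\epsilon N$ workers. It uses folding parameter $O(\epsilon^{-2})$ and side information computed by the master node. We reduce both costs when the links to the workers are private and a small error probability is allowed. At any constant rate, our scheme attains the same gap with folding parameter $O(\epsilon^{-1}\log\epsilon^{-1})$, and its decoder runs in nearly linear time for all $\epsilon\ge 1/N$. It uses no side information if the responding honest workers outnumber the Byzantine ones by $\epsilon N$, and a single evaluation otherwise. We also determine exactly how many workers a Lagrange scheme without side information needs over large fields. Finally, we show that such a scheme cannot pass the classical barrier if the adversary reads every link or if zero error is required.

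## I. Introduction

In coded computing, a master node sends encoded data to workers and recovers the result of a computation from their replies, even though some workers are slow and others lie. Lagrange coded computing (LCC) [1] evaluates a polynomial $g$ of degree $D_2$ on $K$ inputs. It withstands $S$ stragglers and $A$ Byzantine workers, and hides the inputs from any $T$ workers, provided that
$$N\ge (K+T-1)D_2+S+2A+1. \tag{1}$$
The coefficient of $A$ comes from unique decoding of Reed–Solomon (RS) codes.

Soleymani, Ali, Mahdavifar and Avestimehr [2] brought this coefficient close to one. In their scheme, FLCC, there are $mK$ inputs and each worker evaluates $g$ at $m$ points. The master list-decodes a folded RS code [3] and prunes the list by evaluating $g$ itself. Their main result [2, Theorem 3 and Corollary 1] tolerates about $N-S-(K+T)D_2-\epsilon N$ Byzantine workers, with $m=O(\epsilon^{-2})$ and $O(\epsilon^{-1})$ evaluations at the master.

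We ask whether the master has to evaluate $g$ at all, and whether fast decoding requires quadratic folding. Our answers use a resource already present in the system. A worker that could read all links would learn the dataset, so privacy presupposes protected links. Over such links, the master can also keep the *evaluation points* secret.

### A. Our contributions

Write $H=N-S-A$ for the guaranteed number of honest replies.

1) We introduce *paired LCC* (PLCC), in which a few evaluation points of each worker are secretly given to other workers too. At constant rate, it attains gap $\epsilon N$ with $m=O(\epsilon^{-1}\log\epsilon^{-1})$ (Theorem 3). For a given workload, the relative gap thus drops from order $1/\sqrt m$ to order $(\log m)/m$.

2) PLCC needs no side information when $H\ge A+\epsilon N$. Without an honest majority, one evaluation of $g$ suffices for all entries of the output.

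3) We find the exact threshold for Lagrange schemes without side information over large fields (Theorem 4). For $m=1$ and $A\ge1$, it is
$$N\ge S+A+\max\{(K+T-1)D_2+2,\ A+1\}. \tag{2}$$
The decoder that attains (2) exactly uses exhaustive search.

The adversary is computationally unbounded, and no distribution is assumed for its errors. However, our guarantees use private links and allow a small error probability, while the deterministic guarantee of [2] needs neither. Theorem 4 shows that both are unavoidable once side information is removed.

### B. Related work

Progress on list decoding already improves FLCC. Folded RS codes have lists of size $O(1/\epsilon)$ [5], which can be found in time $\mathrm{poly}(1/\epsilon)\tilde O(n)$ [6], where $n=Nm$. Over a large enough field, one evaluation separates such a list, in the spirit of [4]. The folding remains quadratic. Unfolded RS codes over prime fields were recently list-decoded up to capacity [7], [8], with an exponent in the running time that depends on $\epsilon$. Their lists still have to be pruned. The table compares these combinations with our results at constant rate. Its first three rows do not need private links.

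| Scheme | Folding $m$ | Master's evaluations | Time per output entry |
|---|---|---|---|
| FLCC [2] | $O(\epsilon^{-2})$ | $O(1/\epsilon)$ | $O(n^2/\epsilon)$ |
| FLCC with [5], [6] | $O(\epsilon^{-2})$ | 1 | $\mathrm{poly}(1/\epsilon)\tilde O(n)$ |
| LCC with [7], [8], fixed $\epsilon$ | 1 | at least 1 | $n^{O_\epsilon(1)}$ |
| Theorem 3 | $O(\epsilon^{-1}\log\epsilon^{-1})$ | 0 if $H\ge A+\epsilon N$, otherwise 1 | $\tilde O(n)$ |
| Corollary 2, fixed $\epsilon$ | 1 | 0, for $H\ge A+\epsilon N$ | $n^{O_\epsilon(1)}$ |

Other ways past unique decoding use interaction and local computation [9], or assume that some errors are random [10].

Secret evaluation points were used by Tompa and Woll [11] to detect cheating in secret sharing. Theorem 1 extends their idea to error correction. The adversary's limited view has also been exploited in private information retrieval [12], where the computation is linear, and in communication and secret sharing [13], [14], where the message carries an authentication tag. Such a tag does not survive an arbitrary polynomial $g$.

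Duplicating tasks is a standard test in grid computing [15], and sparse secret verification graphs appear in robust secret sharing [16]. Estimating quality from a minority of reliable raters is studied in [17]. Our spectral analysis adapts the local-to-global argument of [18] (see also [19]) and a splitting into large and small coordinates in the manner of [20].

Section II collects the background, and Section III gives the model and the encoder. Section IV proves two decoding theorems for an arbitrary polynomial. Section V applies them to coded computing and proves the converse. Section VI concludes.

## II. Background

### A. Decoding algorithms and probabilistic tools

We write $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The notation $\tilde O$ hides polylogarithmic factors.

Suppose values of a polynomial of degree less than $k$ are given at $n$ distinct points.

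- If the correct values outnumber the wrong ones by at least $k$, the polynomial can be found in $\tilde O(n)$ field operations [21].
- All polynomials with more than $\sqrt{(k-1)n}$ agreements can be listed in polynomial time [22].
- Fix $R,\epsilon>0$ with $R+\epsilon<1$. There is a constant $C$ such that, for large $n$, $k\le Rn$ and prime field size $q\ge Cn$, all polynomials with at least $(R+\epsilon)n$ agreements can be listed in time polynomial in $q$ [7, Corollary 1.2].

Let $Y$ be a sum of $n$ indicators revealed one at a time. We use the following Chernoff and Azuma–Hoeffding bounds [23].

- If every conditional mean is at least $\nu/n$, then $\Pr[Y\le(1-\gamma)\nu]\le e^{-\gamma^2\nu/2}$ for $0<\gamma<1$.
- If every conditional mean is at most $\nu/n$, then $\Pr[Y\ge2\nu]\le e^{-\nu/3}$.
- $Y$ differs from the sum of the conditional means by more than $x$ with probability at most $2e^{-2x^2/n}$.

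Let $\Pi$ be the $N\times N$ matrix with all entries $1/N$. A *$\lambda$-expander* is a directed multigraph on $[N]$, with all in- and out-degrees equal, whose adjacency matrix divided by the degree, $\Gamma$, satisfies $\|\Gamma-\Pi\|\le\lambda$. For every $N$ and $\lambda\le1/2$, one of degree $\lambda^{-O(1)}$ is obtained by powering an explicit constant-degree expander [24, Section 2].

**Lemma 1.** *Let $\Gamma$ belong to a $\lambda$-expander, let $0\le M\le\Gamma$ entrywise, and let $\tau>0$ satisfy $\lambda\le\tau^2/2$. Then at most $2/\tau^2$ singular values of $M$ are at least $\tau$.*

The proof is in the Appendix.

### B. Lagrange coded computing

Let $g:\mathbb F_q^v\to\mathbb F_q^w$ have total degree at most $D_2\ge1$, and let $X_1,\dots,X_{mK}\in\mathbb F_q^v$ be the inputs. Fix distinct $\beta_1,\dots,\beta_{m(K+T)}\in\mathbb F_q$, and let $\Omega$ be the set of all other field elements. The master forms the polynomial $u$ of degree less than $m(K+T)$ with $u(\beta_j)=X_j$ for $j\le mK$ and with independent uniform masks at the other $\beta_j$. The desired outputs are the values $f(\beta_j)$, $j\le mK$, of $f=g\circ u$. The degree of $f$ is less than
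$$k=(m(K+T)-1)D_2+1\le m(K+T)D_2. \tag{3}$$

Every worker has $m$ *slots*, and each slot has a point $\alpha\in\Omega$. The worker receives $u(\alpha)$ and should return $f(\alpha)$. A *Lagrange scheme* is any rule for choosing the points, possibly at random and with repetitions, together with a decoder. LCC and FLCC are examples.

If the points are independent of the inputs and masks, the scheme is perfectly $T$-private. Indeed, $u=u_0+u_1\prod_{j\le mK}(z-\beta_j)$, where $u_0$ interpolates the inputs and $u_1$ is uniform of degree less than $mT$. The values of $u$ at up to $mT$ distinct points of $\Omega$ are therefore uniform.

## III. System Model

The adversary knows the scheme, $g$, the inputs and even the masks. It partitions the workers into sets $\mathcal B,\mathcal S,\mathcal H$ of sizes $A,S,H$, where $H\ge1$. The master then draws the points, and the adversary is told the points of $\mathcal B$. It sees neither the shares nor the replies of the other workers.

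Workers in $\mathcal B$ reply arbitrarily or stay silent, and workers in $\mathcal S$ reply correctly or stay silent, as the adversary decides. Workers in $\mathcal H$ reply correctly. The error probability is the worst case over $g$, the inputs and the adversary. A scheme uses *no side information* if the master's actions depend on $g$ only through $D_2$, $v$, $w$ and the replies.

**Definition 1.** A *pairing* is a partition of the $Nm$ slots into classes of size one or two. Its *hidden points* are obtained by assigning distinct elements of $\Omega$ to the classes uniformly at random.

PLCC uses the hidden points of a random pairing. Its parameters are an integer gap $\Delta\in[H]$ and an error probability $\delta\in(0,1/2)$. Put
$$h=\frac HN,\quad \tau=2^{-15}h^3,\quad \lambda=\tau^6,\quad b=\Big\lceil\frac\Delta4\Big\rceil,\quad L=\Big\lceil\frac2h\ln\frac4\delta\Big\rceil .$$
The pairing comes from two families of arcs on the workers.

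*Survey arcs.* Fix a public $\lambda$-expander with matrix $\Gamma$. Repeat all its arcs the least number of times that makes its degree $d_1$ satisfy
$$d_1\ge\lambda^{-2}\Big(1+\frac1N\ln\frac8\delta\Big). \tag{4}$$

*Test arcs.* Draw secret, independent, uniform permutations $\pi_1,\dots,\pi_{d_2}$ of $[N]$, where
$$d_2=\Big\lceil\frac{192}h\Big(\ln\frac{eN}b+\frac1b\ln\frac{12}\delta\Big)\Big\rceil. \tag{5}$$
For every $i$ and $t$, add an arc from $i$ to $\pi_t(i)$ with label $t$.

Let $d=d_1+d_2$. Each worker has $2d$ *ports*: one for each end of a survey arc at that worker, and an incoming and an outgoing port for each label $t$. The master places these ports in distinct slots of the worker, secretly, uniformly and independently of all other choices. Each arc pairs the slots of its two ports. We require
$$m\ge\frac{2dN}{\lambda\Delta}. \tag{6}$$
Then $2d/m\le\lambda$, and the number of pairs is $Nd\le\Delta m/2$.

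## IV. Decoding RS Codes with Hidden Points

In this section $f$ is any fixed polynomial of degree less than $k$ with coefficients in $\mathbb F_q^w$. Call a polynomial of degree less than $k$ *plausible* if at least $H$ workers have returned its values in all their slots. The true polynomial $f$ is plausible. We first show that, with an honest majority, it is very likely to be the only one.

**Theorem 1.** *Use the hidden points of a pairing with at most $p$ pairs. Suppose that*
$$\sigma=\min\{Hm-k,\ (H-A)m\}-p\quad\text{and}\quad Q=q-m(N+K+T)$$
*are positive. Then $f$ is the only plausible polynomial, except with probability at most $2^N(k/Q)^\sigma$.*

*Proof.* Call a class *unseen* if it has no Byzantine slot. Condition on the pairing, the adversary's coins and the points of $\mathcal B$. This fixes the Byzantine replies and the set of silent workers. The unseen classes still have distinct, uniformly random points among those not yet used.

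Fix a set $J$ of $H$ workers that reply. At least $Hm-p\ge k+\sigma$ classes contain a slot of $J$. Moreover, $J$ has at least $(H-A)m$ non-Byzantine slots, and each pair reduces the number of unseen classes they provide by at most one. Hence at least $\sigma$ of these classes are unseen. Set aside $\sigma$ unseen ones and reveal the points of the others.

The replies of $J$ are now known at $k$ or more distinct points, so at most one polynomial $f'$ of degree less than $k$ fits them. If $f'\ne f$ fits all replies of $J$, each point set aside must be one of the at most $k-1$ roots of $f'-f$. Given the preceding points, each of them is uniform on at least $Q$ elements. This event therefore has probability at most $(k/Q)^\sigma$. A union bound over $J$ finishes the proof. ∎

We next find $f$ quickly. Replace missing replies by zeros, and call a slot *wrong* if its reply differs from the value of $f$. Let $\theta_i$ be the fraction of wrong slots of worker $i$, so that $\theta$ vanishes on $\mathcal H$.

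Worker $i$ contributes $m(1-2\theta_i)$ to the excess of correct over wrong values. For unique decoding, it is thus worse than a straggler only if $\theta_i>1/2$. We call such a worker *heavy*. It suffices to erase nearly all heavy workers while keeping nearly all of $\mathcal H$.

An arc is a *conflict* if the replies in its two slots differ. Let $M_{ij}$ be the number of conflicting survey arcs from $i$ to $j$, divided by $d_1$. Define
$$\ell=\lceil3\tau^{-2}\ln(N/\tau)\rceil,\qquad \phi(x)=\sum_{2\tau^2\ell\le a\le\ell}\binom\ell a x^a(1-x)^{\ell-a},\qquad P=\phi(MM^{\mathsf T}).$$

**Decoder.** Draw $L$ independent uniform indices $j\in[N]$, and do the following for each.

1. Compute $\hat\theta^{(j)}=NPM\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. Let $W_j=\{i:\hat\theta^{(j)}_i\le h^2/256\}$.
2. Let the *score* of worker $i$ be the number of conflicting test arcs from $i$ into $W_j$. Erase every worker whose score exceeds $hd_2/32$.
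3. Keep one slot from each class that still has a slot, and apply unique decoding to each of the $w$ entries. If all succeed, add the result to the list.

**Theorem 2.** *Use the points of PLCC, and assume (6), $|\Omega|\ge Nm$ and $k\le(H-\Delta)m$. The decoder lists at most $L$ polynomials, and $f$ is among them with probability at least $1-3\delta/4$. It uses $L^{O(1)}w\,\tilde O(Nm)$ field and bit operations.*

The proof uses three lemmas. Let $\mathcal C=[N]\setminus\mathcal H$. Let $\mathcal F$ record the labelled arcs with both ends in $\mathcal C$, the slots of their ports, the points of $\mathcal C$, and the adversary's coins. Then $\mathcal F$ determines the wrong slots, and hence $\theta$. An arc inside $\mathcal H$ is never a conflict. An arc between $\mathcal C$ and $\mathcal H$ is a conflict exactly when its port in $\mathcal C$ lies in a wrong slot.

**Lemma 2.** *Given $\mathcal F$, the permutations and the placements of the workers' ports are mutually independent. Each $\pi_t$ is uniform among the permutations having exactly the recorded arcs inside $\mathcal C$. If unrecorded ports and values of the permutations are revealed one at a time, a newly revealed port of worker $i$ lies in a wrong slot with conditional probability within $\lambda$ of $\theta_i$.*

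*Proof.* Specifying the arcs inside $\mathcal C$ and the slots of their ports imposes a separate condition on each permutation and on each placement. Given the whole pairing, the distribution of the points of $\mathcal C$ depends only on which slots of $\mathcal C$ are paired with one another, and this has already been specified. Conditioning on these points therefore changes nothing further. In particular, the unrecorded ports of a worker are placed uniformly in its remaining slots.

Suppose $a<2d$ ports of worker $i$ are known, and $a'$ of them lie in wrong slots. Let $\theta'$ be the fraction of wrong slots among the other $m-a$. Then $m\theta_i=a'+(m-a)\theta'$, so $|\theta_i-\theta'|\le a/m\le\lambda$. ∎

Call a set $W$ of workers *good* if
$$|W\cap\mathcal H|\ge\frac{3H}4\qquad\text{and}\qquad\sum_{i\in W}\theta_i\le\frac{h^2N}{128}.$$

**Lemma 3.** *With probability at least $1-\delta/4$, the set $W_j$ is good for at least $H/2$ indices $j$.*

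*Proof.* Condition on $\mathcal F$. Let $M_{\mathcal H}$ consist of the columns of $M$ indexed by $\mathcal H$. Let $\Theta$ be the $N\times H$ matrix whose columns all equal $\theta/N$, and put $E=M_{\mathcal H}-\Theta$.

We first bound the sums of $E$ over rectangles. Fix $U\subseteq[N]$ and $V\subseteq\mathcal H$, and let $\theta_U$ equal $\theta$ on $U$ and zero elsewhere. There are at most $d_1N$ survey arcs from $U$ to $V$. By Lemma 2, an arc leaving $i$ is a conflict with conditional probability within $\lambda$ of $\theta_i$. Hence
$$|\mathbf 1_U^{\mathsf T}M\mathbf 1_V-\theta_U^{\mathsf T}\Gamma\mathbf 1_V|\le2\lambda N,$$
except with probability $2e^{-2\lambda^2d_1N}$. Replacing $\Gamma$ by $\Pi$ changes the second term by at most $\lambda N$. By (4) and a union bound over at most $4^N$ rectangles, with probability at least $1-\delta/4$,
$$|\mathbf 1_U^{\mathsf T}E\mathbf 1_V|\le3\lambda N\quad\text{for all }U,V. \tag{7}$$

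Assume (7). To bound $\|E\|$, take unit vectors $x,y$. Write $x=x'+x''$, where $x'$ holds the entries of magnitude greater than $1/(\tau^2\sqrt N)$, and split $y$ likewise. Then $\|x'\|_1,\|y'\|_1\le\tau^2\sqrt N$.

The entries of $E$ are bounded in magnitude by the corresponding entries of $\Gamma+\Pi$. For nonnegative vectors $z,z'$ of norm at most one,
$$z^{\mathsf T}(\Gamma+\Pi)z'\le2\|z\|_1\|z'\|_1/N+\lambda .$$
So $|x'^{\mathsf T}Ey|$ and $|x''^{\mathsf T}Ey'|$ are each at most $2\tau^2+\lambda$. After scaling by $\tau^2\sqrt N$, the positive and negative parts of $x''$ and $y''$ are convex combinations of indicator vectors. Thus (7) gives $|x''^{\mathsf T}Ey''|\le12\lambda/\tau^4=12\tau^2$. Altogether,
$$\|E\|\le18\tau^2 .$$

The eigenvalues of $MM^{\mathsf T}$ lie in $[0,1]$, where $\phi$ is a binomial tail probability. The Chernoff bounds give $\phi(x)\le\tau/N$ for $x\le\tau^2$, and $1-\phi(x)\le\tau$ for $x\ge4\tau^2$. With Lemma 1, this yields
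$$\|P\|_F\le\sqrt{2/\tau^2+1}\le2/\tau,\qquad\|I-P\|\le1,\qquad\|(I-P)M\|\le2\tau .$$

The matrix with columns $(\hat\theta^{(j)}-\theta)/N$, $j\in\mathcal H$, equals $PE-(I-P)\Theta$. The first term has Frobenius norm at most $\|P\|_F\|E\|\le36\tau$. The second has rank at most one, so its Frobenius norm is
$$\|(I-P)(M_{\mathcal H}-E)\|\le2\tau+18\tau^2\le4\tau .$$
Therefore $\sum_{j\in\mathcal H}\|\hat\theta^{(j)}-\theta\|^2\le1600\tau^2N^2$.

Put $\eta=h^2/256$. By Markov's inequality, at least half of the indices $j\in\mathcal H$ satisfy
$$\|\hat\theta^{(j)}-\theta\|^2\le3200\tau^2N/h\le\eta^2H/4 .$$
For such a $j$, each member of $\mathcal H\setminus W_j$ contributes more than $\eta^2$ to the left side, so there are at most $H/4$ of them. Also,
$$\sum_{i\in W_j}\theta_i\le\eta N+\sqrt N\,\|\hat\theta^{(j)}-\theta\|\le2\eta N .$$
Hence $W_j$ is good. ∎

A good set may still misclassify a constant fraction of the workers. The test arcs reduce this fraction exponentially in $d_2$, which is the reason for the smaller folding.

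**Lemma 4.** *Let $W$ be the first good set used by the decoder, if there is one. The probability that $W$ exists and that Step 2, run with $W$, keeps at least $b$ heavy workers or erases at least $b$ workers of $\mathcal H$ is at most $\delta/4$.*

*Proof.* Put $\mu=hbd_2$, and note that $b-1<\Delta/4\le H/4$.

Before any conditioning, fix $U\subseteq\mathcal C$ of size $b$, and reveal the $bd_2$ values $\pi_t(i)$ with $i\in U$. Each lies in $\mathcal H$ with conditional probability at least $(H-b+1)/N\ge3h/4$. So, except with probability $\binom Nb e^{-\mu/24}$, every such $U$ sends at least $\mu/2$ test arcs into $\mathcal H$. This property is determined by $\mathcal F$.

Now condition on a value of $\mathcal F$ with this property, on the slots of all survey ports, and on the decoder's indices. These determine whether $W$ exists and what it is. Assume it exists.

Fix a set $U$ of $b$ heavy workers. For each test arc from $U$ into $\mathcal H$, reveal its head and then the slot of its outgoing port. The head is uniform among the workers of $\mathcal H$ not yet revealed as heads for that label, because exchanging two such heads preserves all known information. It therefore lies in $W$ with probability at least $(3H/4-b+1)/H\ge1/2$. By Lemma 2, the slot is then wrong with probability at least $1/2-\lambda\ge1/4$.

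The lower tail bound with $\nu=\mu/16$ shows that the total score of $U$ exceeds $\mu/32$, except with probability $e^{-\mu/128}$. When it does, some member of $U$ is erased.

Next fix $U\subseteq\mathcal H$ of size $b$. Reveal the values $\pi_t(i)$ with $i\in U$ in turn, each followed by the slot of the incoming port. For any worker $j$, the event $\pi_t(i)=j$ has the same conditional probability for all $i\in\mathcal H$ whose image is still unknown. There are at least $3H/4$ such $i$, and the events are disjoint, so this probability is at most $4/(3H)$. Each arc thus adds to the score with conditional probability at most
$$\frac4{3H}\sum_{j\in W}(\theta_j+\lambda)\le\frac4{3h}\Big(\frac{h^2}{128}+\frac{h^2}{256}\Big)=\frac h{64}.$$
The total score of $U$ is therefore below $\mu/32$, except with probability $e^{-\mu/192}$. When it is, some member of $U$ is kept.

Summing over $U$, the three failure probabilities total at most $3(eN/b)^be^{-\mu/192}$. By (5), this is at most $\delta/4$. ∎

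*Proof of Theorem 2.* If the conclusion of Lemma 3 holds, the decoder misses all good sets with probability at most $(1-h/2)^L\le\delta/4$. By Lemma 4, with overall probability at least $1-3\delta/4$, some run keeps fewer than $b$ heavy workers and erases fewer than $b$ workers of $\mathcal H$. In that run, the correct slots outnumber the wrong ones by
$$m\sum_{i\text{ kept}}(1-2\theta_i)\ge m\big(H-2(b-1)\big)\ge m(H-\Delta/2).$$
Removing duplicates lowers this excess by at most $Nd\le\Delta m/2$. It remains at least $m(H-\Delta)\ge k$, so unique decoding returns every entry of $f$.

By Horner's rule, Step 1 takes $O(\ell)$ products of a vector with $M$ or $M^{\mathsf T}$. These matrices have at most $Nd_1\le Nm$ nonzero entries, and the rational numbers involved have $O(\ell\log(Nm))$ bits. Step 2 is a count, and Step 3 takes $w\,\tilde O(Nm)$ operations. Since $\ell\le L^{O(1)}\log(2N)$, the time bound follows. ∎

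## V. Paired Lagrange Coded Computing

We now combine the two decoding theorems to obtain our main result.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $\Delta\ge1$ be an integer and $\delta\in(0,1/2)$. Put $h=(N-S-A)/N$ and $L=\lceil(2/h)\ln(4/\delta)\rceil$. Suppose that*
$$N\ge(K+T)D_2+S+A+\Delta$$
*and*
$$m\ge\Big(\frac2h\Big)^{c}\,\frac N\Delta\Big(\ln\frac{eN}\Delta+\frac1\Delta\ln\frac1\delta\Big). \tag{8}$$
*Then PLCC is $T$-private and computes $g(X_1),\dots,g(X_{mK})$, despite $S$ stragglers and $A$ Byzantine workers, with error probability at most $\delta$. It does so*

*i) with no side information, if $N-S-A\ge A+\Delta$ and $q\ge4Nm$;*

*ii) with one evaluation of $g$ at the master and no majority assumption, if $q\ge L^2Nm$.*

*Apart from that evaluation, decoding takes $L^{O(1)}w\,\tilde O(Nm)$ operations.*

*Proof.* Privacy was shown in Section II-B. We have $1/\lambda=(2/h)^{O(1)}$ and $\Delta/4\le b\le\Delta\le N$. So (4) and (5) give
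$$d\le(2/h)^{O(1)}\big(\ln(eN/\Delta)+\Delta^{-1}\ln(1/\delta)\big),$$
and (8) implies (6) for a suitable $c$. By (3), $k\le(H-\Delta)m$. In both cases $q\ge4Nm$ and $K+T\le N$, so $|\Omega|\ge Nm$ and $Q\ge2Nm\ge2k$. Theorem 2 now gives a list that contains $f$ with probability at least $1-3\delta/4$.

In case i), the master outputs a plausible member of the list, found by fast multipoint evaluation. Theorem 1 applies with $p=Nd$ and $\sigma\ge\Delta m-Nd\ge Nd$. A wrong plausible polynomial exists with probability at most $2^{N-Nd}\le2^{-Nd_2}\le\delta/4$.

In case ii), at most $\binom L2k\le q/2$ field elements are points where two distinct members of the list agree. The master tries $\lceil\log_2(4/\delta)\rceil$ random elements. Except with probability $\delta/4$, it finds a point $z$ at which all members differ. It then computes $f(z)=g(u(z))$, which identifies $f$.

In both cases, the master finishes by evaluating $f$ at $\beta_1,\dots,\beta_{mK}$. ∎

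For the same $m$, the workers' computation and communication are the same as in FLCC. At constant rate the theorem simplifies as follows.

**Corollary 1.** *Let $(K+T)D_2/N$ be bounded below by a positive constant, let $\delta$ be a fixed inverse power of $N$, and let $1/N\le\epsilon\le1/2$. Over the fields of Theorem 3, PLCC tolerates*
$$A=N-S-(K+T)D_2-\lceil\epsilon N\rceil$$
*Byzantine workers with $m=O(\epsilon^{-1}\log\epsilon^{-1})$ and decoding time $w\,\tilde O(Nm)$. It uses at most one evaluation of $g$, and none if $(K+T)D_2\ge(N-S)/2$.*

*Proof.* Take $\Delta=\lceil\epsilon N\rceil$ and use $\Delta^{-1}\ln N\le\ln(eN/\Delta)$. Under the last condition, $A\le(K+T)D_2=H-\Delta$. ∎

In particular, a gap of one worker needs $m=O(N\log N)$. The bound of [2] needs $m$ of order $N^2$ for a bounded gap. If running time is disregarded and the field is large, we can give the exact threshold for every $m$.

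**Theorem 4.** *Let $A\ge1$ and $m\ge1$, and let $k$ be as in (3).*

*i) If $Hm>k$ and $H>A$, there is a $T$-private Lagrange scheme without side information whose error probability tends to zero as $q\to\infty$.*

*ii) If either inequality fails, every Lagrange scheme without side information has error probability at least $1/2-1/q$, already for $v=m(K+T)$ and $w=1$.*

*iii) If the adversary is told all the points, the bound in ii) holds whenever $(H-A)m<k$.*

*Proof.* For i), use Theorem 1 with $p=0$. The master searches all sets of $H$ workers for a plausible polynomial.

For ii) and iii), let the inputs be the first $mK$ unit vectors, and let $g$ be a uniformly random polynomial of degree at most $D_2$. With probability at least $1-1/(q-1)$, the inputs and masks form a basis of $\mathbb F_q^v$. In that event, the entries of $u$ span all polynomials of degree less than $m(K+T)$. Products of $D_2$ such polynomials span all polynomials of degree less than $k$, so $f$ is uniform among the latter.

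Condition on such a $u$ and on the points. In each case below we describe two attacks. When one of them is chosen by a fair coin, every decoder errs on $f(\beta_1)$ with probability at least $\frac12(1-1/q)$. The claim then follows by averaging, since
$$\frac12\Big(1-\frac1q\Big)\Big(1-\frac1{q-1}\Big)=\frac12-\frac1q .$$

First suppose that $H\le A$, or that we are in case iii). Put $a=\min\{A,H\}$, and take disjoint sets of workers $J_0,J_1,J_2$ of sizes $H-a,a,a$. All other workers stay silent. Since $(H-a)m<k$, some polynomial $\psi$ of degree less than $k$ vanishes at the points of $J_0$ and has $\psi(\beta_1)=1$. If $H\le A$, take $\psi=1$, which requires no knowledge of the points.

In the first attack, $\mathcal H=J_0\cup J_1$ and $J_2$ returns values of $f+\psi$. In the second, $\mathcal H=J_0\cup J_2$ and $J_1$ returns values of $f-\psi$. The first attack with true polynomial $f$ and the second with true polynomial $f+\psi$ are equally likely and give the same replies. The decoder therefore errs with probability at least $1/2$.

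Now suppose that $Hm\le k$. Only workers $1,\dots,H+1$ reply. In attack $t\in\{1,2\}$, worker $t$ returns independent uniform values and the other $H$ are honest. If in either attack the honest workers hold fewer than $k$ distinct points, then in that attack $f(\beta_1)$ is uniform given the replies, and the bound follows.

Otherwise, the honest workers hold exactly $k=Hm$ distinct points in both attacks. The reply vector $y$ is then uniform and independent of $t$. Interpolation gives $f(\beta_1)=\Lambda_t(y)$ for a linear form $\Lambda_t$. Because $\beta_1\notin\Omega$, the coefficients of $\Lambda_t$ are nonzero exactly on the honest slots. Hence $\Lambda_1\ne\Lambda_2$, and their values differ with probability $1-1/q$. When they differ, the decoder errs with probability at least $1/2$. ∎

For $m=1$, parts i) and ii) give (2), and part iii) gives back the barrier (1). An adversary can guess all the points with positive probability. For $q>2$, part iii) therefore also rules out zero error beyond that barrier without side information.

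Theorem 1 also removes the side information from the recent decoders for unfolded codes.

**Corollary 2.** *Fix $R,\epsilon>0$ with $R+\epsilon<1$, and let $N$ be large. Suppose $m=1$, $k\le RN$ and $H\ge\max\{RN,A\}+\epsilon N$. Over a suitable prime field of size $O(N)$, LCC with hidden points can be decoded in polynomial time, without side information, with error probability at most $w2^{-N}$.*

*Proof.* List-decode each entry of $f$ by [7], and select a plausible member of its list. Apply Theorem 1 to each entry, with $p=0$ and $\sigma\ge\epsilon N$. It suffices to take $q$ large enough for [7] and for $Q\ge4^{1/\epsilon}N$. ∎

**Remark 1.** The constant in (8) is very large, so the improvement in folding is asymptotic. Theorem 1 is useful at moderate sizes. For the parameters $N=1000$, $K=180$, $T=11$, $S=20$ and $D_2=2$ used in [2], LCC tolerates 299 Byzantine workers. With $m=1$, hidden points in $\mathbb F_{2^{14}}$ and the decoder of [22], it tolerates 369 without side information. Here $H=611>\sqrt{380\cdot980}$ and $\sigma=230$, so the error probability per output entry is below $2^{-200}$.

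**Remark 2.** The adversary may also corrupt workers adaptively and name the stragglers afterwards, provided the master assigns the $N$ roles by a secret uniform permutation. To see this, sample the permutation lazily. Draw disjoint random lists of $A$ and $S$ roles in advance, and hand them out as workers are corrupted or named. In terms of roles, this is an adversary of Section III.

## VI. Conclusion

With private links and an honest majority, hidden evaluation points replace the side information of FLCC. Secretly repeating a few points also reduces the folding needed for nearly linear-time decoding from $O(\epsilon^{-2})$ to $O(\epsilon^{-1}\log\epsilon^{-1})$, even against a Byzantine majority. We do not know whether the logarithm can be removed. It is also open whether this folding and running time are attainable, with side information, against an adversary that reads every link.

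## References

[1] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security and privacy," AISTATS, 2019.

[2] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," arXiv:2101.11653.

[3] V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2013.

[4] V. Guruswami, "List decoding with side information," CCC, 2003.

[5] Y. Chen and Z. Zhang, "Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds," STOC, 2025.

[6] V. Ashvinkumar, M. Habib, and S. Srivastava, "Algorithmic improvements to list decoding of folded Reed–Solomon codes," arXiv:2508.12548.

[7] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005.

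[8] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870.

[9] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," arXiv:2401.02380.

[10] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Unique decoding of Reed–Solomon and related codes for semi-adversarial errors," arXiv:2504.10399.

[11] M. Tompa and H. Woll, "How to share a secret with cheaters," *J. Cryptology*, 1988.

[12] C. Devet, I. Goldberg, and N. Heninger, "Optimally robust private information retrieval," USENIX Security, 2012.

[13] R. Safavi-Naini and P. Wang, "Efficient codes for limited view adversarial channels," arXiv:1303.2735.

[14] R. Cramer, I. Damgård, N. Döttling, S. Fehr, and G. Spini, "Linear secret sharing schemes from error correcting codes and universal hash functions," EUROCRYPT, 2015.

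[15] M. T. Goodrich, "Pipelined algorithms to detect cheating in long-term grid computations," arXiv:0906.1225.

[16] A. Bishop, V. Pastro, R. Rajaraman, and D. Wichs, "Essentially optimal robust secret sharing with maximal corruptions," EUROCRYPT, 2016.

[17] J. Steinhardt, G. Valiant, and M. Charikar, "Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction," NIPS, 2016.

[18] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," FOCS, 2011.

[19] R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas, "Finding colorings in one-sided expanders," arXiv:2508.02825.

[20] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue of random regular graphs," STOC, 1989.

[21] S. Gao, "A new algorithm for decoding Reed–Solomon codes," in *Communications, Information and Network Security*, 2003.

[22] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, 1999.

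[23] D. Dubhashi and A. Panconesi, *Concentration of Measure for the Analysis of Randomized Algorithms*, Cambridge University Press, 2009.

[24] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

## Appendix

*Proof of Lemma 1.* Suppose $r\ge1$ singular values are at least $\tau$. Arrange the corresponding left and right singular vectors as the columns of two $N\times r$ matrices, with rows $x_i$ and $y_j$. Then
$$\sum_ix_ix_i^{\mathsf T}=\sum_jy_jy_j^{\mathsf T}=I_r .$$
Put $F_i=x_ix_i^{\mathsf T}/\|x_i\|$ and $G_j=y_jy_j^{\mathsf T}/\|y_j\|$, taken to be zero for a zero row. We have
$$r\tau\le\sum_{i,j}M_{ij}\langle x_i,y_j\rangle\le\sum_{i,j}\Gamma_{ij}|\langle x_i,y_j\rangle| .$$
By the Cauchy–Schwarz inequality,
$$r^2\tau^2\le\Big(\sum_{i,j}\Gamma_{ij}\|x_i\|\|y_j\|\Big)\Big(\sum_{i,j}\Gamma_{ij}\langle F_i,G_j\rangle\Big).$$
The first factor is at most $r$, because $\|\Gamma\|=1$.

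For any matrix $Z$ with $\|Z\|_F=1$,
$$\Big\langle Z,\sum_iF_i\Big\rangle\le\sum_i\|Zx_i\|\le\Big(N\sum_i\|Zx_i\|^2\Big)^{1/2}=\sqrt N .$$
Hence $\|\sum_iF_i\|_F\le\sqrt N$, and likewise for the $G_j$. In the second factor, write $\Gamma=\Pi+(\Gamma-\Pi)$. The part from $\Pi$ is at most $1$. The other part is at most $\lambda r$, since $\sum_i\|F_i\|_F^2=\sum_j\|G_j\|_F^2=r$. Therefore $r\tau^2\le1+\lambda r$, which gives $r\le2/\tau^2$. ∎
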